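\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\AMISE}{\operatorname{AMISE}}
\newcommand{\re}{\operatorname{Re}}
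\newcommand{\tr}{\operatorname{tr}}

\title{Weak-Curvature Plug-in Bandwidth Selection for Kernel Density Estimation from Arbitrary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabgani and Lotfian proved that, for independent observations from a density with square-integrable weak second derivative, a plug-in bandwidth is equivalent in probability to the AMISE-optimal one. We show that this smoothness condition makes independence unnecessary. For each $\delta>0$ we construct a bandwidth whose integrated squared error obeys an oracle inequality with constant $1+\delta$ on every sufficiently large sample, random or not. The remainder involves only a fixed band of low frequencies. If the two-point mixing coefficients are $o(k^{-4/5})$, the risk is at most $1+\delta$ times the minimal MISE, plus $o(n^{-4/5})$. Under any polynomial decay it is within the factor $2(1+\delta)$. Under summable strong mixing, with ties allowed, the same bandwidth attains the constant one. We prove that no selector can reach the rate $O(k^{-4/5})$ with constant near one, that $\delta$ cannot be removed in general, and that the inequality for all samples fails in every Sobolev space of order below two. The upper bounds extend to unconstrained bandwidth matrices.
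\end{abstract}

\noindent\textbf{Keywords:} Kernel density estimation, weak curvature, plug-in bandwidth selection, oracle inequality, dependent data

\noindent\textbf{MSC 2020:} Primary 62G07, 62G20; secondary 60G10.

\section{Introduction}\label{sec:intro}

Suppose that a density $f$ on $\R$ is to be estimated from observations $X_1,\ldots,X_n$. Given a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-1}K(x/h)$. The kernel density estimator and its Integrated Squared Error (ISE) are
\[
\widehat f_h(x):=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \ISE(h):=\|\widehat f_h-f\|_2^2 .
\]
Kabgani and Lotfian \cite{KL} consider independent observations from a density in the Sobolev space $H^2(\R)$. With $R(g)=\int g^2$ and $\mu_2=\int u^2K(u)\,du$, they show that $\MISE(h):=\E\ISE(h)$ is asymptotic to
\[
\AMISE(h)=\frac{h^4}{4}\mu_2^2R(f'')+\frac{R(K)}{nh};
\]
see \cite[Theorem 4.3]{KL}, and also the appendix of \cite{Tsybakov}. They then prove that their generalized-curvature plug-in (GCPI) bandwidth is oracle equivalent \cite[Theorem 5.2 and Proposition 5.3]{KL}, meaning that it satisfies
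\begin{equation}\label{eq:source}
\frac{\widehat h}{h_{\AMISE}}\xrightarrow{p}1,\qquad
\frac{\AMISE(\widehat h)}{\AMISE(h_{\AMISE})}\xrightarrow{p}1,
\end{equation}
where $h_{\AMISE}$ minimizes the AMISE. Independence is used both for the variance term and for the estimator of $R(f'')$. Moreover, \eqref{eq:source} does not bound the risk of $\widehat f_{\widehat h}$.

There is a substantial literature on optimal bandwidths beyond this setting. For independent data with a bounded density, cross-validation is asymptotically optimal \cite{Stone}. Hart and Vieu \cite{HartVieu} proved its optimality under a strong mixing condition. Hall, Lahiri and Truong \cite{HLT} studied plug-in and cross-validation rules for functions of Gaussian processes, including long-memory ones; see also \cite{ClaeskensHall,HallHart}. Corrections for Markov chain Monte Carlo output appear in \cite{KMJ,SkoldRoberts}. For projection estimators, Lerasle \cite{Lerasle} obtained leading constant one under conditions that include $\beta$-mixing faster than $k^{-3}$ or $\tau$-mixing faster than $k^{-6}$. All of these arguments rest on a probabilistic model for the data. For individual sequences, Nobel, Morvai and Kulkarni \cite{NMK} proved consistency under a known bound on the variation of $f$. We know of no earlier bandwidth selector with an oracle inequality valid for every sample.

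Our main result is an inequality of that kind. Let $\phi$ be the characteristic function of $f$, and let $\phi_n$ be the empirical one. Given $\delta>0$, we define a bandwidth $\widehat h$ with the following property. For each density $f\in H^2(\R)$ there are $n_0$, $T$ and $C$ such that, for $n\ge n_0$ and \emph{every} $(X_1,\ldots,X_n)\in\R^n$,
\begin{equation}\label{eq:intro}
\ISE(\widehat h)\le(1+\delta)\inf_{0<h\le1/\log n}\ISE(h)+C\int_{-T}^T|\phi_n(t)-\phi(t)|^2\,dt .
\end{equation}
For independent data the last term has mean $O(n^{-1})$. The reason for \eqref{eq:intro} is that a density in $H^2$ has only $o(h^4)$ squared $L^2$ mass at frequencies of order $1/h$. To that accuracy, whatever the sample contains at those frequencies is noise, so the noise can be measured without being modelled.

In detail, we prove the following.
\begin{itemize}
\item Inequality \eqref{eq:intro} holds under the kernel and smoothness assumptions of \cite{KL} (Theorem~\ref{thm:main}). It yields risk bounds that require neither stationarity nor joint densities (Corollary~\ref{cor:risk}).
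\item Under summable strong mixing, the same bandwidth satisfies \eqref{eq:source} for an AMISE corrected for ties, and its actual risk is asymptotic to $\E\inf_h\ISE(h)$ (Theorems~\ref{thm:amise} and~\ref{thm:exact}). This includes the independent case.
\item These oracle results hold in $\R^d$ with full bandwidth matrices (Theorem~\ref{thm:multi}), a case left open in \cite{KL}.
\item The smoothness index $2$, the dependence exponent $4/5$ and the presence of $\delta$ are all sharp (Proposition~\ref{prop:smooth} and Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} collects the assumptions and two deterministic estimates. Section~\ref{sec:amise} treats the AMISE under dependence, and Section~\ref{sec:plugin} defines and analyses the selector. Section~\ref{sec:multi} covers bandwidth matrices, and Section~\ref{sec:lower} contains the lower bounds. Examples and open points follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}.

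\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes positive constants that may depend on $K$ and $f$, but never on $n$, $h$ or the sample. A \emph{sample} is any point of $\R^n$. It need not be related to $f$ unless we say so.

\subsection{Kernel and density assumptions}

\begin{assumption}[\textbf{Standing conditions}]\label{ass:standing}
The kernel $K\in L^1(\R)\cap L^2(\R)$ satisfies
\[
\int K=1,\qquad \int uK(u)\,du=0,\qquad \int u^2|K(u)|\,du<\infty,\qquad \mu_2\ne0 .
\]
The density $f$ belongs to $H^2(\R)$.
\end{assumption}

Let $\FT g(t)=\int e^{itx}g(x)\,dx$ and $d\lambda=dt/(2\pi)$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Thus $\|\FT g\|=\|g\|_2$. Put $\kappa=\FT K$ and $\kappa_h(t)=\kappa(ht)$. The function $\kappa$ is bounded, vanishes at infinity, and satisfies
\begin{equation}\label{eq:kappa}
|1-\kappa(u)|\le Cu^2,\qquad |\kappa'(u)|\le C|u|,\qquad \kappa(u)=1-\tfrac12\mu_2u^2+o(u^2)\quad(u\to0).
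\end{equation}
Let $\phi=\FT f$, $\phi_n(t)=n^{-1}\sum_je^{itX_j}$ and $\nu=\phi_n-\phi$. Define
\[
B:=\tfrac14\mu_2^2R(f'')>0,\qquad \omega(T):=\|t^2\phi\,\one_{\{|t|>T\}}\|,\qquad D_T:=\|\nu\one_{[-T,T]}\|^2 .
\]
Since $f\in H^2$, we have $\omega(T)\to0$ as $T\to\infty$.

\subsection{Bias and noise}

The error $\widehat f_h-f$ has Fourier transform $b_h+\kappa_h\nu$, where $b_h:=(\kappa_h-1)\phi$. Set
\[
N(h):=\|\kappa_h\nu\|^2=\|\widehat f_h-K_h*f\|_2^2,\qquad J(h):=\|b_h\|^2+N(h).
\]
So $J$ is the squared bias plus the squared noise of the sample at hand, and $\ISE\le2J$. If each $X_i$ has density $f$, then $\E J(h)=\MISE(h)$, whatever the joint law. In that case we write $M_n:=\inf_{h>0}\MISE(h)$.

\begin{lemma}[\textbf{Bias estimates}]\label{lem:bias}
As $h\to0$, we have $h^{-2}b_h\to-\frac12\mu_2t^2\phi$ in $L^2(\lambda)$, so that $\|b_h\|^2\sim Bh^4$, and $\|(1-\kappa_h)b_h\|=o(h^2)$. For all $h>0$ and $T\ge1$,
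\begin{equation}\label{eq:bias}
\|b_h\|\le Ch^2,\quad \|b_h\one_{\{|t|>T\}}\|\le C(h\wedge1)^2\omega(T),\quad \|b_h\one_{[-1,1]}\|\ge C^{-1}(h\wedge1)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The limits follow from \eqref{eq:kappa} by dominated convergence. The upper bounds follow from $|1-\kappa(u)|\le C(u^2\wedge1)$. For the lower bound, note that $\kappa(u)\neq1$ and $\phi(u)\ne0$ for small $u\ne0$. Hence $(h\wedge1)^{-2}\|b_h\one_{[-1,1]}\|$ is positive and continuous in $h$. It has a positive limit as $h\to0$, and it tends to $\|\phi\one_{[-1,1]}\|>0$ as $h\to\infty$.
\end{proof}

\begin{lemma}[\textbf{The cross term}]\label{lem:cross}
For each $\gamma>0$ there are $T$ and $C_\gamma$ such that, for every sample and every $h>0$,
\[
|\ISE(h)-J(h)|\le\gamma J(h)+C_\gamma D_T .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bias}, we can choose $T$ so that $\|b_h\one_{\{|t|>T\}}\|\le\frac\gamma2\|b_h\|$ for all $h$. Splitting the integral at $|t|=T$ gives
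\[
|\ISE(h)-J(h)|\le2\int|b_h\kappa_h\nu|\,d\lambda\le\gamma\|b_h\|N(h)^{1/2}+2\|K\|_1\|b_h\|D_T^{1/2}.
\]
The right side is at most $\gamma J(h)+2\gamma^{-1}\|K\|_1^2D_T$.
\end{proof}

\subsection{Dependence coefficients}

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal A')=\sup|\Pr(A\cap A')-\Pr(A)\Pr(A')|$, the supremum being over $A\in\mathcal A$ and $A'\in\mathcal A'$. For $k\ge1$, the two-point coefficient and Rosenblatt's strong mixing coefficient are
\[
\alpha_k:=\sup_i\alpha\bigl(\sigma(X_i),\sigma(X_{i+k})\bigr),\qquad
\bar\alpha_k:=\sup_i\alpha\bigl(\sigma(X_j:j\le i),\sigma(X_j:j\ge i+k)\bigr).
\]
Clearly $\alpha_k\le\bar\alpha_k$. We use Ibragimov's inequality \cite{Ibragimov}: bounded real variables $Y$ and $Y'$ satisfy
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\le4\,\alpha(\sigma(Y),\sigma(Y'))\,\|Y\|_\infty\|Y'\|_\infty .
\end{equation}
For complex variables the same holds with $16$ in place of $4$. If each $X_i$ has density $f$, applying \eqref{eq:cov} to cosines and sines gives
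\begin{equation}\label{eq:rho}
\sup_t\E|\nu(t)|^2\le\rho_n:=\frac1n\Bigl(1+16\sum_{k=1}^{n-1}\alpha_k\Bigr).
\end{equation}

\section{AMISE Expansion Under Dependence}\label{sec:amise}

In this section $(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal density $f$. It is known that summable mixing coefficients give an integrated variance of order $(nh)^{-1}$; see \cite[Chapter 1]{Rio}. The Fourier argument for that bound also identifies the constant. For Metropolis--Hastings chains, the inflation by ties was found in \cite{SkoldRoberts}.

\begin{theorem}[\textbf{AMISE expansion with ties}]\label{thm:amise}
If $\sum_k\alpha_k<\infty$, then $\theta:=1+2\sum_{k\ge1}\Pr(X_0=X_k)$ is finite. For every sequence $h=h_n\to0$,
\begin{equation}\label{eq:amise}
\MISE(h)\sim\AMISE(h):=\frac{h^4}{4}\mu_2^2R(f'')+\frac{\theta R(K)}{nh}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Gamma_k(t)=\E\cos\{t(X_0-X_k)\}-|\phi(t)|^2$. By \eqref{eq:cov}, $|\Gamma_k|\le8\alpha_{|k|}$ for $k\ne0$. For $q\in L^1(\R)$, Fubini's theorem and the Riemann--Lebesgue lemma give
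\[
\int q(u)\Gamma_k(u/h)\,du\to\Pr(X_0=X_k)\int q .
\]
In particular $\Pr(X_0=X_k)\le8\alpha_k$ for $k\ge1$, so $\theta<\infty$. By dominated convergence in $k$,
\begin{equation}\label{eq:mean}
\int q(u)\,n\E|\nu(u/h)|^2\,du=\sum_{|k|<n}\Bigl(1-\frac{|k|}n\Bigr)\int q(u)\Gamma_k(u/h)\,du\to\theta\int q .
\end{equation}
The choice $q=|\kappa|^2/(2\pi)$ gives $nh\,\E N(h)\to\theta R(K)$. Lemma~\ref{lem:bias} supplies the bias term.
\end{proof}

Random bandwidths call for a version of \eqref{eq:mean} without the expectation. From now on, $s:=n^{-1/5}$.

\begin{lemma}[\textbf{The noise spectrum is asymptotically flat}]\label{lem:white}
Assume $\sum_k\bar\alpha_k<\infty$, and let $Z_n(u)=\sqrt n\,\nu(u/s)$. For every real $q\in L^1(\R)$,
\begin{equation}\label{eq:white}
\int q(u)|Z_n(u)|^2\,du\to\theta\int q\qquad\text{in }L^1(\Pr).
\end{equation}
\end{lemma}
\begin{proof}
For a real Borel function $g$ with $|g|\le1$, put
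\[
Y_i=g(X_i)-\E g(X_i),\qquad S_n(g)=n^{-1/2}\sum_{i=1}^nY_i,\qquad v(g)=\sum_{k\in\mathbb Z}\E Y_0Y_k .
\]
By \eqref{eq:cov}, $v(g)$ is bounded and $\E S_n(g)^2\to v(g)$, both uniformly in $g$. The first two steps are a uniform version of a standard argument; compare \cite{Denker}.

\emph{Step 1: Uniform integrability.} Fix $m\ge1$ and let $Y_i^\circ=\E(Y_i\mid X_j,\ j\le i-m)$. For $k\ge0$,
\[
|\E Y_i^\circ Y_{i+k}^\circ|=|\E Y_i^\circ Y_{i+k}|\le16\bar\alpha_{k+m}.
\]
Thus $n^{-1/2}\sum_{i\le n}Y_i^\circ$ has second moment at most $32\sum_{k\ge m}\bar\alpha_k$. Along each residue class modulo $m$, the variables $Y_i-Y_i^\circ$ are martingale differences bounded by $4$. Hence the fourth moment of $n^{-1/2}\sum_{i\le n}(Y_i-Y_i^\circ)$ is bounded in terms of $m$ alone. As $m$ is arbitrary, the family $\{S_n(g)^2\}_{n,g}$ is uniformly integrable.

\emph{Step 2: Gaussian approximation.} Fix $x\in\R$ and an integer $p\ge1$. In $\{1,\ldots,n\}$ take $p$ blocks of length $l=\lfloor n/p-\sqrt n\rfloor$, separated by gaps of length $\lfloor\sqrt n\rfloor$. By \eqref{eq:cov}, the omitted indices contribute $o(1)$ to $S_n(g)$ in $L^2$, and
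\[
\E e^{ixS_n(g)}=\bigl(\E e^{ix\sqrt{l/n}\,S_l(g)}\bigr)^p+o(1)
\]
uniformly in $g$. The expectation on the right differs from $1-x^2v(g)/(2p)$ by at most
\[
\frac{x^2}p\,\E\bigl[S_l(g)^2\min\{1,|xS_l(g)|/\sqrt p\}\bigr]+o(1).
\]
Let $n\to\infty$ and then $p\to\infty$. Step 1 gives $\sup_g|\E e^{ixS_n(g)}-e^{-x^2v(g)/2}|\to0$.

\emph{Step 3: Decorrelation of frequencies.} Let $\Pi$ be the finite measure $|q(u)q(u')|\,du\,du'$. The vector $V=(X_0,\pm X_k)$ has no atoms. If $V'$ is an independent copy, the Riemann--Lebesgue lemma gives
\[
\int\bigl|\E e^{i(u,u')\cdot V/s}\bigr|^2d\Pi=\E\int e^{i(u,u')\cdot(V-V')/s}\,d\Pi\to0 .
\]
Summing over the lags $k$, with \eqref{eq:cov} as the dominating bound, we obtain $\E Z_n(u)Z_n(\pm u')\to0$ in $L^1(\Pi)$. Every subsequence therefore has a further subsequence on which this holds $\Pi$-almost everywhere. Note that $Z_n(-u')=\overline{Z_n(u')}$. At such a pair $(u,u')$, Step 2 and the Cram\'er--Wold device show that every limit law of $(Z_n(u),Z_n(u'))$ is Gaussian with the two components independent. Consequently, for each $M$,
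\[
\int\bigl|\Cov\bigl(|Z_n(u)|^2\wedge M,\ |Z_n(u')|^2\wedge M\bigr)\bigr|\,d\Pi\to0 .
\]
So the variance of $\int q\,(|Z_n|^2\wedge M)$ tends to zero. By Step 1, the truncation error tends to zero in $L^1(\Pr)$ as $M\to\infty$, uniformly in $n$. Finally, \eqref{eq:mean} identifies the limit.
\end{proof}

\begin{lemma}[\textbf{Uniformity in the bandwidth}]\label{lem:unif}
Let $Z_n$ be any random continuous functions for which \eqref{eq:white} holds in probability, with some $\theta>0$, for every continuous compactly supported $q$.
\begin{enumerate}[label=(\alph*)]
\item The convergence is uniform over each family of such $q$ that is compact in the supremum norm and has a common compact support.
\item For all finite $M$ and $c_1$, uniformly in $0<c\le c_1$,
\[
\int|\kappa(cu)|^2|Z_n(u)|^2\,d\lambda(u)\ge\frac{\theta R(K)}c\wedge M-o_p(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by using a finite net, since the integral of $|Z_n|^2$ over a compact set is $O_p(1)$. For (b), take continuous compactly supported functions $0\le\chi_j\uparrow1$. On $[0,c_1]$, the continuous functions $c\mapsto M\wedge\theta\int|\kappa(cu)|^2\chi_j(u)\,d\lambda(u)$ increase to the continuous function $M\wedge\{\theta R(K)/c\}$, read as $M$ at $c=0$. By Dini's theorem the convergence is uniform. Now apply (a) for a fixed large $j$.
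\end{proof}

\section{Plug-In Bandwidth Selection for Arbitrary Samples}\label{sec:plugin}

Several ingredients of the selector have precedents. Chiu \cite{Chiu} estimated the bias from the low frequencies of $\phi_n$. Pilots whose scale is proportional to $h$ occur in biased cross-validation \cite{ScottTerrell} and in the double kernel method \cite{Devroye}, which also exploits the smaller bias of a higher-order pilot. What we need in addition is a frequency weight that stays within a factor close to one of $|\kappa|^2$ at every frequency.

For $\varepsilon>0$, let $\chi(u)=\min\{1,(2-|u|/\varepsilon)_+\}$, and define
\[
r:=2(1-\re\kappa)\chi-a\chi(1-\chi),\qquad w:=|\kappa|^2+r,
\]
where the number $a$ is determined by $\int r=0$. The function $r$ is continuous and supported in $[-2\varepsilon,2\varepsilon]$. By \eqref{eq:kappa} and scaling, $a=O(\varepsilon^2)$ and $\sup|r|=O(\varepsilon^2)$. Given $\delta>0$, we can therefore fix $\varepsilon$ and $\eta\in(0,1)$, depending only on $K$ and $\delta$, such that
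\begin{equation}\label{eq:eps}
|\kappa|^2\ge\tfrac12\ \text{ on }[-2\varepsilon,2\varepsilon],\qquad |r|\le\eta|\kappa|^2,\qquad\frac{1+\eta}{1-\eta}<1+\delta .
\end{equation}
By construction,
\begin{equation}\label{eq:w}
w(u)=1+|1-\kappa(u)|^2\qquad\text{for }|u|\le\varepsilon .
\end{equation}
For $n\ge3$, put $\bar h_n:=1/\log n$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: Spectral plug-in selector.}
\begin{enumerate}[leftmargin=1.5em]
\item Choose $\varepsilon$ as in \eqref{eq:eps}, and compute $G(x)=\int w(u)\cos(ux)\,d\lambda(u)$.
\item Form the criterion
\[
Q(h):=\int w(ht)|\phi_n(t)|^2\,d\lambda(t)=\frac1{n^2h}\sum_{i,j=1}^nG\Bigl(\frac{X_i-X_j}h\Bigr).
\]
\item Let $\widehat h$ be the largest minimizer of $Q$ on $(0,\bar h_n]$.
\end{enumerate}
\end{minipage}}
\medskip

The function $G$ is continuous, vanishes at infinity, and has $G(0)=R(K)$. Hence $Q$ is continuous and tends to infinity as $h\to0$, so $\widehat h$ is well defined. The term $|1-\kappa|^2$ in \eqref{eq:w} contributes approximately $\frac14\mu_2^2h^4\int_{|t|\le\varepsilon/h}t^4|\phi_n|^2\,d\lambda$, which is a plug-in estimate of the curvature term. The next lemma shows that, up to a term that cancels in comparisons, the rest of $Q$ measures the noise. Write
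\[
W(h):=\int r(ht)|\nu(t)|^2\,d\lambda(t),\qquad\text{so that}\quad|W(h)|\le\eta N(h).
\]

\begin{lemma}[\textbf{Deterministic expansion of the criterion}]\label{lem:key}
There are numbers $\zeta_n\to0$, depending only on $f$, $K$ and $\varepsilon$, such that for every sample and all $h,h'\in(0,\bar h_n]$,
\begin{equation}\label{eq:key}
\bigl|(Q-J-W)(h)-(Q-J-W)(h')\bigr|\le\zeta_n\{J(h)+J(h')\}.
\end{equation}
\end{lemma}
\begin{proof}
Assume $h'\le h$, and let $I=[-\varepsilon/h,\varepsilon/h]$. Put $P=|\phi|^2+2\re(\nu\bar\phi)$, so that $|\phi_n|^2=|\nu|^2+P$. Let $g\in\{h,h'\}$ and $w_g(t)=w(gt)$. We have $\int w_g|\nu|^2d\lambda=N(g)+W(g)$, and \eqref{eq:w} applies to $w_g$ on $I$. Therefore
\[
(Q-J-W)(g)=\int w_gP\,d\lambda-\|b_g\|^2=\int_IP\,d\lambda+e(g),
\]
where
\[
e(g)=2\int_I|1-\kappa_g|^2\re(\nu\bar\phi)\,d\lambda+2\int_{I^c}w_g\re(\nu\bar\phi)\,d\lambda+\int_{I^c}\bigl(w_g-|1-\kappa_g|^2\bigr)|\phi|^2\,d\lambda .
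\]
The term $\int_IP\,d\lambda$ is the same for both values of $g$ and cancels in \eqref{eq:key}.

By \eqref{eq:eps}, $\|\nu\one_I\|^2\le2N(g)$ and $0\le w_g\le2|\kappa_g|^2$. The Cauchy--Schwarz inequality gives
\[
|e(g)|\le C\bigl\{\|(1-\kappa_g)b_g\|+\|\phi\one_{I^c}\|\bigr\}N(g)^{1/2}+C\|\phi\one_{I^c}\|^2 .
\]
Define
\begin{equation}\label{eq:xy}
x_n=\varepsilon^{-2}\omega(\varepsilon/\bar h_n),\qquad y_n=\sup_{0<g\le\bar h_n}g^{-2}\|(1-\kappa_g)b_g\| .
\end{equation}
Then $\|\phi\one_{I^c}\|\le(h/\varepsilon)^2\omega(\varepsilon/h)\le x_nh^2$ and $\|(1-\kappa_g)b_g\|\le y_nh^2$. Hence
\[
|e(g)|\le C(x_n+y_n+x_n^2)\{h^4+N(g)\}.
\]
Since $h^4\le CJ(h)$ by \eqref{eq:bias}, this proves \eqref{eq:key} with $\zeta_n=C(x_n+y_n+x_n^2)$, where $C$ does not depend on $\varepsilon$. Finally, $x_n\to0$ because $f\in H^2$, and $y_n\to0$ by Lemma~\ref{lem:bias}.
\end{proof}

\begin{theorem}[\textbf{Oracle inequality for every sample}]\label{thm:main}
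Let Assumption~\ref{ass:standing} hold, let $\delta>0$, and let $\widehat h$ be given by Algorithm~1. There are $n_0$, $T$ and $C$, depending only on $f$, $K$ and $\delta$, such that for all $n\ge n_0$ and every $(X_1,\ldots,X_n)\in\R^n$,
\begin{align}
J(\widehat h)&\le(1+\delta)\inf_{0<h\le\bar h_n}J(h),\label{eq:mainJ}\\
\ISE(\widehat h)&\le(1+\delta)\inf_{0<h\le\bar h_n}\ISE(h)+CD_T .\label{eq:mainI}
\end{align}
\end{theorem}
\begin{proof}
Let $h\le\bar h_n$. Since $Q(\widehat h)\le Q(h)$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:basic}
(1-\zeta_n)J(\widehat h)+W(\widehat h)\le(1+\zeta_n)J(h)+W(h).
\end{equation}
As $|W|\le\eta J$, it follows that $(1-\eta-\zeta_n)J(\widehat h)\le(1+\eta+\zeta_n)J(h)$. Fix $\ell$ strictly between $(1+\eta)/(1-\eta)$ and $1+\delta$. Then $J(\widehat h)\le\ell J(h)$ once $\zeta_n$ is small enough, which proves \eqref{eq:mainJ}.

Next choose $\gamma\in(0,1)$ with $\ell(1+\gamma)/(1-\gamma)\le1+\delta$. Applying Lemma~\ref{lem:cross} at $\widehat h$ and then at $h$ gives
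\[
\ISE(\widehat h)\le(1+\gamma)\ell J(h)+C_\gamma D_T\le(1+\delta)\{\ISE(h)+C_\gamma D_T\}+C_\gamma D_T .
\]
This is \eqref{eq:mainI}.
\end{proof}

\begin{corollary}[\textbf{Risk under arbitrary dependence}]\label{cor:risk}
Suppose that each $X_i$ has density $f$ and that $M_n=o(\bar h_n^4)$. The latter holds whenever $\alpha_k=O(k^{-p})$ for some $p>0$. Then, for all large $n$,
\begin{equation}\label{eq:risk}
\E\ISE(\widehat h)\le2(1+\delta)M_n\qquad\text{and}\qquad\E\ISE(\widehat h)\le(1+\delta)M_n+C\rho_n .
\end{equation}
In particular, if $\alpha_k=o(k^{-4/5})$, then
\begin{equation}\label{eq:45}
\E\ISE(\widehat h)\le(1+\delta)M_n+o(n^{-4/5}).
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:rho}, $\MISE(h)\le Ch^4+R(K)\rho_n/h$. Thus $M_n\le C\rho_n^{4/5}$, which proves the sufficient condition. By \eqref{eq:bias}, $\MISE(h)\ge C^{-1}\bar h_n^4$ for $h>\bar h_n$. So for large $n$ the infimum defining $M_n$ may be restricted to $h\le\bar h_n$. Now take expectations in \eqref{eq:mainJ} and \eqref{eq:mainI}, using $\ISE\le2J$ and $\E D_T\le T\rho_n/\pi$. If $\alpha_k=o(k^{-4/5})$, then $\rho_n=o(n^{-4/5})$.
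\end{proof}

The condition $\int r=0$ has not been used so far. It removes the loss $\delta$ when the noise spectrum is flat.

\begin{theorem}[\textbf{Exact oracle equivalence}]\label{thm:exact}
Let $(X_i)$ be strictly stationary with marginal density $f$ and $\sum_k\bar\alpha_k<\infty$. Let $\widehat h$ be given by Algorithm~1 for any fixed $\delta$. Then \eqref{eq:source} holds for the AMISE in \eqref{eq:amise}. Moreover, both $n^{4/5}\ISE(\widehat h)$ and $n^{4/5}\inf_{h>0}\ISE(h)$ converge in $L^1(\Pr)$ to
\[
F^*:=\tfrac54\{\mu_2^2R(f'')\}^{1/5}\{\theta R(K)\}^{4/5}.
\]
In particular, $\E\ISE(\widehat h)\sim\E\inf_{h>0}\ISE(h)\sim M_n$.
\end{theorem}
\begin{proof}
The function $F(c)=Bc^4+\theta R(K)/c$ has a unique minimizer $c_*$. We have $F(c_*)=F^*$ and $h_*:=h_{\AMISE}=c_*s$. Since $(ns)^{-1}=s^4$,
\[
s^{-4}N(cs)=\int|\kappa(cu)|^2|Z_n(u)|^2\,d\lambda(u),\qquad s^{-4}W(cs)=\int r(cu)|Z_n(u)|^2\,d\lambda(u).
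\]
Lemmas~\ref{lem:bias} and~\ref{lem:white} show that $s^{-4}J(h_*)\to F^*$ in $L^1(\Pr)$. For each $M$ we also have
\begin{equation}\label{eq:Jlower}
s^{-4}J(cs)\ge F(c)\wedge M-o_p(1)\qquad\text{uniformly in }c>0 .
\end{equation}
Indeed, for $c$ above a large constant $c_1$ this follows from \eqref{eq:bias}, and for $c\le c_1$ it follows from Lemmas~\ref{lem:bias} and~\ref{lem:unif}(b).

By \eqref{eq:mainJ}, $J(\widehat h)\le(1+\delta)J(h_*)$ for large $n$. Together with \eqref{eq:Jlower}, this confines $\widehat h/s$ to a fixed compact subset of $(0,\infty)$ with probability tending to one. Since $\int r=0$, Lemma~\ref{lem:unif}(a) shows that $W(\widehat h)$ and $W(h_*)$ are $o_p(s^4)$. Then \eqref{eq:basic} gives $s^{-4}J(\widehat h)\le F^*+o_p(1)$. Comparing with \eqref{eq:Jlower}, we obtain
\[
\widehat h/s\xrightarrow{p}c_*,\qquad s^{-4}J(\widehat h)\xrightarrow{p}F^*,\qquad s^{-4}\inf_{h>0}J(h)\xrightarrow{p}F^* .
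\]
The first limit proves \eqref{eq:source}. Since $\E D_T=O(n^{-1})$ for each $T$, Lemma~\ref{lem:cross} transfers the other two limits from $J$ to $\ISE$. They hold in $L^1(\Pr)$ because $\inf_h\ISE(h)\le\ISE(\widehat h)\le2(1+\delta)J(h_*)$ and $s^{-4}J(h_*)$ is uniformly integrable. Finally, $\E\inf_h\ISE(h)\le M_n\le\E J(h_*)$.
\end{proof}

\begin{remark}[\textbf{Slightly smoother densities}]\label{rem:smoother}
Run Algorithm~1 with $\varepsilon=1/\log\log n$, so that we may take $\eta\to0$. If $f\in H^{2+p}$ for some unknown $p>0$, then $\omega(T)=O(T^{-p})$, and $x_n$ in \eqref{eq:xy} still tends to zero. The conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:risk} then hold for every $\delta>0$ with this single selector. This applies whenever $f''$ has bounded variation, as in the kinked-curvature examples of \cite{KL}.
\end{remark}

\subsection{Position relative to earlier selectors}

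Table~\ref{tab:comparison} summarizes the comparison. Stone's theorem requires no smoothness, so it is not contained in ours. Proposition~\ref{prop:smooth} shows that smoothness is unavoidable when nothing is assumed about the sample.

\begin{table}[ht]
\centering
\caption{Assumptions on the data and the resulting guarantees.}\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Selector & Data & Guarantee\\
\midrule
GCPI \cite{KL} & Independent & AMISE ratio tends to one in probability\\
\addlinespace
Cross-validation \cite{HartVieu,Stone} & Independent, or under a strong mixing condition & Asymptotic optimality\\
\addlinespace
Algorithm 1 & Any sample & ISE inequality with constant $1+\delta$\\
 & Summable strong mixing & Risk ratio tends to one\\
\bottomrule
\end{tabularx}
\end{table}

\section{Multivariate Extension with Full Bandwidth Matrices}\label{sec:multi}

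The proof of Theorem~\ref{thm:main} involves no union bound over bandwidths, so it adapts to a much larger family. Let $f\in H^2(\R^d)$ be a density. Let $K\in L^1(\R^d)\cap L^2(\R^d)$ satisfy $\int K=1$, $\int uK(u)\,du=0$ and $\int|u|^2|K(u)|\,du<\infty$, and assume that $\Sigma=\int uu^\top K(u)\,du$ is positive definite. For a symmetric positive definite matrix $\bH$ with operator norm $|\bH|$, set
\[
\widehat f_{\bH}(x)=\frac1{n\det\bH}\sum_{i=1}^nK\bigl(\bH^{-1}(x-X_i)\bigr).
\]
We keep the earlier definitions, with $d\lambda=dt/(2\pi)^d$, with $\bH t$ in place of $ht$, and with balls in place of symmetric intervals. Let $\widehat{\bH}$ be a measurable minimizer of $Q$ over $|\bH|\le\bar h_n$.

\begin{theorem}[\textbf{Unconstrained bandwidth matrices}]\label{thm:multi}
Theorem~\ref{thm:main} holds for $\widehat{\bH}$, with infima over $|\bH|\le\bar h_n$. If each $X_i$ has density $f$ and $M_n=o(\bar h_n^4)$, then \eqref{eq:risk} holds. If $(X_i)$ is also strictly stationary with $\sum_k\bar\alpha_k<\infty$, then $n^{4/(d+4)}\ISE(\widehat{\bH})$ and $n^{4/(d+4)}\inf_{\bH}\ISE(\bH)$ converge in $L^1(\Pr)$ to the minimum over positive definite $\bC$ of
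\[
F(\bC)=\frac14\bigl\|\tr(\bC\Sigma\bC\,D^2f)\bigr\|_2^2+\frac{\theta R(K)}{\det\bC}.
\]
\end{theorem}
\begin{proof}
We check the places where the dimension or the matrix structure enters.

\emph{Existence.} Choose a ball $\mathcal B$ with $\int_{\mathcal B^c}|K|\le\frac12$. The integral of $\widehat f_{\bH}$ over $\bigcup_i(X_i+\bH\mathcal B)$ is at least $\frac12$. By the Cauchy--Schwarz inequality, $Q(\bH)\ge(1-\eta)\|\widehat f_{\bH}\|_2^2\ge(Cn\det\bH)^{-1}$. So the continuous function $Q$ attains its minimum.

\emph{Bias.} Dominated convergence gives $\|b_{\bH}+\frac12(t^\top\bH\Sigma\bH t)\phi\|=o(|\bH|^2)$ and $\|(1-\kappa_{\bH})b_{\bH}\|=o(|\bH|^2)$ as $|\bH|\to0$. The upper bounds in \eqref{eq:bias} hold with $|\bH|$ in place of $h$. For the lower bound, $|1-\kappa(u)|\ge C^{-1}|u|^2$ near zero, because $\Sigma$ is positive definite. Also $|\bH t|\ge|\bH|\,|e\cdot t|$ for a leading unit eigenvector $e$. These facts give the lower bound for small $|\bH|$. The norm $\|b_{\bH}\one_{\{|t|\le1\}}\|$ is continuous and positive on nonzero positive semidefinite matrices, and it tends to $\|\phi\one_{\{|t|\le1\}}\|$ as $|\bH|\to\infty$. Thus \eqref{eq:bias} and Lemma~\ref{lem:cross} hold.

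\emph{Oracle inequalities.} In Lemma~\ref{lem:key}, order the two matrices so that $|\bH'|\le|\bH|$, and take $I=\{|t|\le\varepsilon/|\bH|\}$. On $I$, both $|\bH t|$ and $|\bH't|$ are at most $\varepsilon$, which is the only relation between the bandwidths that was used. The proofs of Lemma~\ref{lem:key}, Theorem~\ref{thm:main} and \eqref{eq:risk} now apply without change.

\emph{Exact constant.} Take $s=n^{-1/(d+4)}$, so that $(ns^d)^{-1}=s^4$. The proofs of \eqref{eq:mean} and Lemma~\ref{lem:white} use neither the dimension nor the rate at which $s\to0$. In Lemma~\ref{lem:unif}(b), apply Dini's theorem on the compact set of positive semidefinite $\bC$ with $|\bC|\le c_1$. Here $\int|\kappa(\bC u)|^2d\lambda=R(K)/\det\bC$, which is infinite for singular $\bC$. The sublevel sets of $F$ are compact subsets of the positive definite cone. The proof of the $L^1$ limits in Theorem~\ref{thm:exact} did not use uniqueness of the minimizer, so it applies with any minimizer of $F$.
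\end{proof}

\section{Optimality of the Assumptions}\label{sec:lower}

We return to $d=1$ and $s=n^{-1/5}$. The constructions use small bumps with random signs, as in the lower bounds of \cite{BickelRitov,HallMarron}. Defeating a procedure along a sequence of sample sizes is also a familiar scheme; see, for example, \cite{AdamsNobel}. Here the same bumps serve either as part of the density or as noise created by dependence.

Fix a density $f_0\in C_c^\infty(\R)$ with $f_0\ge\frac12$ on $[0,1]$ and $f_0''$ nonconstant there. Fix $\psi,\psi_0\in C_c^\infty(0,1)$ with zero integrals, $\|\psi\|_2=1$ and $\mu_2\int\psi_0f_0''=1$. For $\sigma\in\{-1,1\}^m$, let
\[
\Psi_\sigma(x)=\sum_{l=1}^m\sigma_l\,\psi(mx-l+1).
\]
Then $\|\Psi_\sigma^{(k)}\|_2=m^k\|\psi^{(k)}\|_2$. The compactly supported primitive of $\Psi_\sigma$ has $L^2$ norm $O(1/m)$, and therefore
\begin{equation}\label{eq:lowfreq}
\|\one_{[-T,T]}\FT\Psi_\sigma\|\le CT/m\qquad(T>0).
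\end{equation}

\subsection{The smoothness condition}

Below $H^2$, neither inequality of Theorem~\ref{thm:main} can hold with finite constants, for any estimator.

\begin{proposition}[\textbf{Necessity of second-order smoothness}]\label{prop:smooth}
Let $0\le p<2$, and let $\widetilde f_n$ be any sequence of estimators. There are a compactly supported density $f\in H^p(\R)$ and samples of sizes $n_j\to\infty$ on which
\begin{equation}\label{eq:smooth}
\|\widetilde f_{n_j}-f\|_2^2>j\Bigl\{\inf_{0<h\le\bar h_{n_j}}J(h)+D_j\Bigr\}.
\end{equation}
\end{proposition}
\begin{proof}
Fix $p_1\in(p,2)$. Suppose that a smooth density $f_{j-1}$, positive on $[0,1]$, has been constructed. Let $g=s^{p_1}\Psi_\sigma$, with $m=\lceil1/s\rceil$ and any $\sigma$. Then $\|g\|_2=s^{p_1}$, and $g\to0$ uniformly and in $H^p$ as $n\to\infty$.

Fix $A>1$. For independent observations from the target $f_{j-1}+g$, the sum $N(s/A)+N(As)+D_j$ has mean $O(s^4)$. Choose a sample on which it is $O(s^4)$, and hence $o(\|g\|_2^2)$. By \eqref{eq:kappa}, and by \eqref{eq:lowfreq} with $T=A^{-1/2}/s$,
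\[
\|K_{s/A}*g-g\|_2\le CA^{-2}\|g\|_2,\qquad\|K_{As}*g\|_2\le\Bigl(CA^{-1/2}+\sup_{|u|\ge\sqrt A}|\kappa(u)|\Bigr)\|g\|_2 .
\]
Also $\|\one_{[-j,j]}\FT g\|=o(\|g\|_2)$, and the bias of $f_{j-1}$ at either bandwidth is $O(s^2)$. Use $h=s/A$ for the target $f_{j-1}+g$, and $h=As$ for the target $f_{j-1}$. If $A$ and then $n=n_j$ are large, both targets satisfy $J(h)+D_j<\|g\|_2^2/(4j)$ on the chosen sample.

One of the two targets is at distance at least $\|g\|_2/2$ from the estimate. Call it $f_j$. It satisfies \eqref{eq:smooth}, and this strict inequality survives small $L^2$ changes of the target. If the later sample sizes grow fast enough, $f_j$ converges uniformly and in $H^p$ to a density satisfying \eqref{eq:smooth} for every $j$.
\end{proof}

\subsection{The dependence condition and the constant}

A \emph{selector} is any sequence of Borel maps $\widetilde h_n:\R^n\to(0,\infty)$. We say that it \emph{fails by $\delta$} for a process if, for infinitely many $n$,
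\begin{equation}\label{eq:fail}
\E\ISE(\widetilde h_n)>(1+\delta)M_n+\delta n^{-4/5}.
\end{equation}

\begin{theorem}[\textbf{Sharpness of the risk bound}]\label{thm:lower}
Let $K$ satisfy Assumption~\ref{ass:standing}.
\begin{enumerate}[label=(\alph*)]
\item There is $\delta_0>0$, depending only on $K$, such that every selector fails by $\delta_0$ for some stationary ergodic sequence with $\alpha_k=O(k^{-4/5})$.
\item Let $a_k>0$ be nonincreasing with $ka_k\to\infty$. Every selector fails by some $\delta>0$ for some stationary ergodic sequence with $\alpha_k\le a_k$ for all $k$.
\end{enumerate}
In both cases the marginal density is $C^2$ and has compact support.
\end{theorem}

Thus, for small $\delta$, the condition $o(k^{-4/5})$ for \eqref{eq:45} cannot be weakened to $O(k^{-4/5})$. Nor can $\delta$ in \eqref{eq:45} be replaced by $o(1)$. The proof uses the following processes.

\begin{definition}[\textbf{Layered models}]
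A \emph{layer} is a stationary Markov chain $(U_i)$ with $\E U_i=0$, whose finitely many states are functions in $C_c^\infty(0,1)$ with zero integral. At each step it is redrawn from its stationary law with probability $p>0$, and is otherwise unchanged. A \emph{model} consists of a density $f$ with $f-f_0\in C_c^\infty(0,1)$ and finitely many independent layers $U^{(j)}$, such that
\[
\|f-f_0\|_\infty+\sum_j\max\|U^{(j)}\|_\infty<\tfrac12 .
\]
Given the layers, the $X_i$ are independent with densities $f+\sum_jU_i^{(j)}$.
\end{definition}

In a model, each $X_i$ has density $f$. For $k\ge1$, the pair $(X_0,X_k)$ has density
\begin{equation}\label{eq:pair}
f(x)f(y)+\sum_j(1-p_j)^k\,\E\bigl[U_0^{(j)}(x)U_0^{(j)}(y)\bigr].
\end{equation}

For a parameter $\xi>0$, let $g=\xi^{-1}s^2\Psi_\sigma$ with $m=\lceil\xi/s\rceil$. Consider two perturbations
\[
v_1=z_1s^2\psi_0+e_1g,\qquad v_2=z_2s^2\psi_0+e_2g,
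\]
where $z_1,z_2\in\R$, $e_1,e_2\in\{0,1\}$ and $e_1+e_2\le1$. The first will be part of the target, and the second will be noise. Put $B_0=\frac14\mu_2^2R(f_0'')$ and $\beta=\mu_2\|\psi'\|_2^2\ne0$, and define
\[
F_y(c)=B_0c^4+\frac{R(K)}c+yc^2,\qquad\Lambda(c)=F_{z_2-e_2\beta}(c)+e_2\xi^{-2}+z_2^2\|\psi_0\|_2^2 .
\]
The function $F_y$ has a unique minimizer $c(y)$, the root of $4B_0c^2-R(K)c^{-3}+2y=0$. Distinct values of $y$ give distinct minimizers. Write $F_y^*=F_y(c(y))$.

\begin{lemma}[\textbf{Loss under a fixed perturbation}]\label{lem:frozen}
Given $\gamma\in(0,1)$ and $z_0>0$, there is $\xi_0\in(0,1)$ with the following property. Fix $\xi\le\xi_0$, numbers $|z_1|,|z_2|\le z_0$, and a model with $\|f''-f_0''\|_2\le\xi_0$. Then the statements below hold as $n\to\infty$, uniformly in $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item Let $d_c=K_{cs}*(f+v_1+v_2)-(f+v_1)$. Uniformly on compact subsets of $(0,\infty)$,
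\[
\bigl|s^{-4}\|d_c\|_2^2+R(K)/c-\Lambda(c)\bigr|\le\gamma F_0(c)+o(1).
\]
\item Draw the sample from the model with $f$ replaced by $f+v_1+v_2$. For each $M$, uniformly in $c>0$,
\[
s^{-4}\|\widehat f_{cs}-(f+v_1)\|_2^2\ge\{\Lambda(c)-\gamma F_0(c)\}\wedge M-o_p(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In this part, constants depend only on $K$, $z_0$ and the fixed functions $f_0,\psi,\psi_0$. With $h=cs$,
\[
d_c=\bigl[K_h*f-f+(z_1+z_2)s^2(K_h*\psi_0-\psi_0)+z_2s^2\psi_0\bigr]+\bigl[e_1(K_h*g-g)+e_2K_h*g\bigr].
\]
After division by $s^2$, the first bracket converges in $L^2$ to $\frac12\mu_2c^2f''+z_2\psi_0$. The squared norm of this limit differs from $B_0c^4+z_2c^2+z_2^2\|\psi_0\|_2^2$ by at most $C\xi_0(c^2+c^4)$. The second bracket, divided by $s^2$, is bounded in $L^2$. By \eqref{eq:lowfreq} it is asymptotically orthogonal to $f''$ and $\psi_0$.

To compute its norm, note that
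\[
s^{-4}\|g\|_2^2=\xi^{-2},\qquad s^{-2}\|g'\|_2^2\to\|\psi'\|_2^2,\qquad\|g''\|_2\to\xi\|\psi''\|_2 .
\]
By \eqref{eq:kappa}, for each $\gamma_1>0$ we have $\bigl||\kappa(u)|^2-1+\mu_2u^2\bigr|\le\gamma_1u^2+C_{\gamma_1}u^4$ for all $u$. Plancherel's identity now gives, for large $n$,
\begin{align*}
s^{-4}\|K_h*g-g\|_2^2&\le C\xi^2c^4,\\
\bigl|s^{-4}\|K_h*g\|_2^2-\xi^{-2}+\beta c^2\bigr|&\le C(\gamma_1c^2+C_{\gamma_1}\xi^2c^4)+o(1).
\end{align*}
Since $c^2+c^4\le CF_0(c)$, it suffices to choose $\gamma_1$ and then $\xi_0$ small.

(b) Constants may now depend on $\xi$ and on the model. Let $\phi^{(j)}$ be the characteristic function of $X_j$ given the layers, and put $\widetilde\nu(t)=n^{-1}\sum_j\{e^{itX_j}-\phi^{(j)}(t)\}$. The time average of each layer is $O_p(n^{-1/2})$ in $L^2$. Hence, uniformly in $c$,
\[
\|\widehat f_{cs}-(f+v_1)\|_2=\|\FT d_c+\kappa_{cs}\widetilde\nu\|+o_p(s^2).
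\]
We work conditionally on the layers. The observations are then independent with uniformly bounded densities.

Let $Z_n(u)=\sqrt n\,\widetilde\nu(u/s)$, and let $q$ be continuous with compact support. Expand $\int q|Z_n|^2$ as $n^{-1}$ times a double sum. The diagonal part equals $\int q+O(s^{1/2})$, because $\int|\phi^{(j)}(u/s)|^2du\le Cs$. The off-diagonal terms are the doubly centred versions of $\FT q((X_j-X_k)/s)$. They have second moments $O(s)$ and are orthogonal for distinct unordered pairs, so their total contribution is $O_p(s^{1/2})$. Thus Lemma~\ref{lem:unif} applies with $\theta=1$. For all $M_1$ and $c_1$,
\begin{equation}\label{eq:noise}
s^{-4}\|\kappa_{cs}\widetilde\nu\|^2\ge\{R(K)/c\}\wedge M_1-o_p(1)\qquad\text{uniformly in }c\le c_1 .
\end{equation}

We have $\|\FT d_c-b_{cs}\|\le Cs^2$ for all $c$. In particular $\|d_c\|_2\le Cs^2$ for $c\le1$, so \eqref{eq:noise} proves the claim for $c\le c_0$ if $c_0$ is small. For $c\ge c_1$ with $c_1$ large, restrict the norm to $[-1,1]$. The claim then follows from \eqref{eq:bias} and $\|\widetilde\nu\one_{[-1,1]}\|=O_p(n^{-1/2})$.

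On $[c_0,c_1]$, by (a) and \eqref{eq:noise}, only the cross term remains. It equals $2\re Y(c)$, where $Y(c)=\int y_c\widetilde\nu\,d\lambda$ and $y_c=\kappa_{cs}\overline{\FT d_c}$. Bounded densities and Plancherel's identity give $\E|\int y\widetilde\nu\,d\lambda|^2\le C\|y\|^2/n$ for $y\in L^1\cap L^2$. We have $\|y_c\|\le Cs^2$. By \eqref{eq:kappa},
\[
|\partial_cy_c(t)|\le Cs^2t^2\bigl(|\FT f(t)|+|\FT v_1(t)|+|\FT v_2(t)|\bigr).
\]
The right side is integrable. Its norm is $O(s^2)$, because the second derivatives of $f$, $v_1$ and $v_2$ are bounded in $L^2$. Therefore
\[
\E\sup_{c_0\le c\le c_1}|Y(c)|\le\E|Y(c_0)|+\int_{c_0}^{c_1}\E|Y'(c)|\,dc=O(s^2n^{-1/2})=o(s^4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An \emph{extension} of a model at size $n$ replaces $f$ by $f+v_1$. It may also add a layer with $p=\tau/n$, where $\tau\in(0,1)$, whose stationary state is a centred random perturbation $v_2$. If no layer is added, we put $v_2=0$. The \emph{excess} of the extension is $\mathcal E=s^{-4}\{\E\ISE(\widetilde h_n)-M_n\}$.

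\emph{Step 1: Risk bounds for an extension.} Compute the integrated variance from \eqref{eq:pair}. The diagonal terms contribute at most $R(K)/(nh)$, the old layers $O(n^{-1})$, and the new layer at most $\E\|K_h*v_2\|_2^2$. Since $\E v_2=0$, it follows that $\MISE(cs)\le\E\|d_c\|_2^2+s^4R(K)/c+O(n^{-1})$. Lemma~\ref{lem:frozen}(a) gives
\begin{equation}\label{eq:upper}
s^{-4}M_n\le\min_c\{\E\Lambda(c)+\gamma F_0(c)\}+o(1).
\end{equation}
With probability at least $1-\tau$, independently of its initial state, the new layer is not redrawn during the sample. Given this event and the state $v_2$, the sample is distributed as in Lemma~\ref{lem:frozen}(b). Let $\widetilde c=\widetilde h_n/s$ be computed from a sample of that kind. Truncating the normalized loss at $M$, we obtain
\begin{equation}\label{eq:lower}
s^{-4}\E\ISE(\widetilde h_n)\ge\E\bigl[\{\Lambda(\widetilde c)-\gamma F_0(\widetilde c)\}\wedge M\bigr]-\tau M-o(1).
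\end{equation}
The conditional law of $\widetilde c$ depends on $v_1$ and $v_2$ only through $v_1+v_2$.

\emph{Step 2: Some extension has a large excess.} Below, $\sigma$ is uniformly distributed. For part (b), consider two extensions:
\begin{itemize}
\item[(S)] $v_1=g$ and $v_2=0$;
\item[(N)] $v_1=0$ and $v_2=g$.
\end{itemize}
In (S) there is one extension for each $\sigma$, and we average their excesses. The law of $\widetilde c$ is then the same in (S) and (N). Insert \eqref{eq:upper} and \eqref{eq:lower} into $\mathcal E_{\rm S}+\mathcal E_{\rm N}$. The additive constants in $\Lambda$ cancel. If we omit the terms in $\gamma$ and $\tau$ and the truncation at $M$, the resulting lower bound is
\begin{equation}\label{eq:gapb}
\inf_c\{F_0(c)+F_{-\beta}(c)\}-F_0^*-F_{-\beta}^* .
\end{equation}
This is positive because $c(0)\ne c(-\beta)$.

For part (a), fix $z\in\R$ and consider three extensions:
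\begin{itemize}
\item[(1)] $v_1=-zs^2\psi_0$ and $v_2=0$;
\item[(2)] $v_1=zs^2\psi_0$ and $v_2=g$;
\item[(3)] $v_1=0$, and $v_2$ equals $-zs^2\psi_0$ or $zs^2\psi_0+g$, each with probability $\frac12$.
\end{itemize}
The two cases of (3) give $\widetilde c$ the same laws as (1) and (2), respectively. For $A>0$, the corresponding lower bound for $A\mathcal E_1+A\mathcal E_2+2\mathcal E_3$ is
\begin{equation}\label{eq:gapa}
\inf_c\{A(F_0-F_0^*)+F_{-z}\}(c)+\inf_c\{A(F_{-\beta}-F_{-\beta}^*)+F_{z-\beta}\}(c)-2F_{-\beta/2}^* .
\end{equation}
As $A\to\infty$, this tends to $F_0^*+F_{-\beta}^*-2F_{-\beta/2}^*+z\{c(-\beta)^2-c(0)^2\}$. Fix $z\neq0$ so that the limit is positive, and then fix $A$ so that \eqref{eq:gapa} is positive.

We now restore the omitted terms. Each $F_y/F_0$ tends to one as $c\to0$ and as $c\to\infty$. Hence the bounds \eqref{eq:gapb} and \eqref{eq:gapa} change continuously when the terms $\gamma F_0$ are included. Fix $\gamma$, depending only on $K$, so that both stay positive, and take $\xi_0$ from Lemma~\ref{lem:frozen} with $z_0=|z|$. Let $\xi\le\xi_0$. The functions $\Lambda-\gamma F_0$ are bounded below, so for large $M=M(\xi)$ the truncation does not change the infima of their weighted sums. Finally, take $\tau=\tau(\xi)$ so that $\tau M$ is small.

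We have found $\Delta>0$, depending only on $K$, with the following property. For each $\xi\le\xi_0$, each model with $\|f''-f_0''\|_2\le\xi_0$ and all large $n$, each of the two lists contains an extension with $\mathcal E\ge\Delta$. In case (S) this holds for some fixed $\sigma$. By \eqref{eq:upper}, $M_n\le C\xi^{-2}s^4$ for all the extensions, and $M_n\le Cs^4$ for (S), where $C$ depends only on $K$. After enlarging $C$, the chosen extension satisfies \eqref{eq:fail} at $n$ with $\delta=\xi^2/C$. If it is of type (S), it does so with $\delta=1/C$.

\emph{Step 3: Iteration.} Start from $f_0$ with no layers, and apply Step 2 at sizes $n_1<n_2<\cdots$ with $n_{j+1}\ge2n_j$. For (a), use the list (1)--(3) with $\xi=\xi_0$ throughout. The $j$th step changes $f$ by $O(n_j^{-2/5})$ in the $C^2$ norm. For (b), use (S) and (N), start with $\xi$ equal to a small multiple of $\xi_0$, and halve $\xi$ after each step of type (S). Such a step changes $f$ by at most $C\xi$ in the $C^2$ norm, and a step of type (N) does not change $f$. In both cases, if the $n_j$ are large, the condition $\|f''-f_0''\|_2\le\xi_0$ is preserved and the densities converge in $C^2$.

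Define the final process from the limiting density and all the layers. The steps after the $j$th change each conditional density only on $[0,1]$, and uniformly by at most $C\sum_{l>j}\xi_l^{-1}n_l^{-2/5}$, where $\xi_l$ is the parameter of step $l$. We can make this as small as we wish. The strict inequality \eqref{eq:fail} at $n_j$ still holds when $M_n$ is replaced by the MISE at a suitable fixed bandwidth and the loss of $\widetilde h_{n_j}$ is truncated at a high level. Both sides are then continuous with respect to the $L^2$ distance between targets and the total variation distance between sample laws. So, if the $n_j$ grow fast enough, the final process satisfies \eqref{eq:fail} at every $n_j$, with the value of $\delta$ from that step.

In (a) this value is always $\delta_0=\xi_0^2/C$. In (b), either infinitely many steps are of type (S), and $\delta=1/C$ works, or $\xi$ is eventually constant, and $\delta=\xi^2/C$ works.

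\emph{Step 4: Dependence of the final process.} The process is a factor of a countable product of independent mixing chains and an i.i.d.\ sequence. It is therefore stationary and ergodic. Formula \eqref{eq:pair} remains valid and gives
\[
\alpha_k\le\sum_je^{-k\tau_j/n_j}\iint\bigl|\E\bigl[U_0^{(j)}(x)U_0^{(j)}(y)\bigr]\bigr|\,dx\,dy,
\]
where the sum runs over the steps that added a layer. In (a), $\tau_j$ is constant and the double integral is at most $Cn_j^{-4/5}$. Since $n_{j+1}\ge2n_j$, the sum is $O(k^{-4/5})$. In (b), independence of the signs makes the double integral equal to $\xi_j^{-2}s^4\|\psi\|_1^2/m\le\xi_j^{-3}n_j^{-1}$. The $j$th term is thus at most $\{\xi_j^3\tau_j\max(k,n_j)\}^{-1}$. Because $ka_k\to\infty$ and $a_k$ is nonincreasing, this is at most $2^{-j}a_k$ for every $k$ once $n_j$ is large.
\end{proof}

\section{Examples}\label{sec:examples}

The following samples fall outside the scope of \cite{KL}. Algorithm~1 is the same for all of them.

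\begin{example}[\textbf{Metropolis--Hastings output}]
Consider a stationary, geometrically ergodic Metropolis--Hastings chain with target $f$ and an absolutely continuous proposal. Its coefficients $\bar\alpha_k$ are summable. Let $a(x)$ be the probability of accepting a move from $x$. Then $\Pr(X_0=X_k)=\E\{1-a(X_0)\}^k$, so $\theta=2\E\{1/a(X_0)\}-1$; compare \cite{SkoldRoberts}. A bandwidth that follows the formula for independent data multiplies the AMISE by $(4\theta^{1/5}+\theta^{-4/5})/5$. By Theorem~\ref{thm:exact}, $\widehat h$ incurs no asymptotic loss.
\end{example}

\begin{example}[\textbf{Long memory}]
Let $X_i$ be a fixed Borel function of $Y_i$, where $(Y_i)$ is a stationary Gaussian sequence with correlations $\varrho_k$, and suppose that $X_i$ has density $f$. The maximal correlation of a Gaussian pair is the absolute value of its correlation, so $\alpha_k\le|\varrho_k|$. Thus \eqref{eq:45} holds if $\varrho_k=o(k^{-4/5})$, and \eqref{eq:risk} holds under any polynomial decay. That the relevant boundary for such processes is set by the kernel order was observed in \cite{HLT}.
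\end{example}

\begin{example}[\textbf{Quasi-Monte Carlo points}]
Let $f$ have compact support, and apply its quantile function to the van der Corput sequence. The empirical distribution function is then uniformly within $O(n^{-1}\log n)$ of the true one. Integration by parts gives $|\nu(t)|\le C|t|n^{-1}\log n$. Hence \eqref{eq:mainI} holds for this deterministic sample with remainder $O(n^{-2}\log^2n)$.
\end{example}

\section{Discussion}\label{sec:discussion}

In \cite{KL}, square-integrable weak curvature serves to justify the bias expansion. We have shown that it also makes the relevant part of the noise observable, and so can take the place of a sampling model in bandwidth selection. By Proposition~\ref{prop:smooth}, no lower Sobolev smoothness can do this.

The results have limits. The threshold $n_0$ in Theorem~\ref{thm:main} is uniform over samples but depends on $f$, and we have not examined the choice of $\varepsilon$ numerically. The best constant in the first inequality of \eqref{eq:risk} lies between $1+\delta_0$ and $2$, and we do not know its value. Finally, Theorem~\ref{thm:lower} concerns the two-point coefficients, which are the ones assumed in Corollary~\ref{cor:risk}. It does not determine the critical rate under the stronger hypothesis of Rosenblatt mixing.

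\end{document}
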